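\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ber}{\operatorname{Bernoulli}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\X}{\bm X}
\newcommand{\Y}{\bm Y}
\newcommand{\calH}{\mathcal H}
\newcommand{\calR}{\mathcal R}

\title{Endpoint reduction by nested propensity intervals\\
under latent sequential ignorability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

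\begin{abstract}
When a later treatment depends on a latent response type, the data do not
determine the treatment probability of each type. \citet{ohnishi2026} showed
that, under latent sequential ignorability, these probabilities can be taken
at an endpoint of their feasible interval with no change in the observed law
or the population outcome laws. We give a simpler proof by eliminating the
latent type. A joint law of the later treatment and its two potential outcomes
is consistent with given type probabilities exactly when the propensity given
the outcomes lies between them. The interval between the two probabilities
grows as assignment moves toward an endpoint, which gives the reduction. One
covariance identity handles restrictions on mean differences between types.
The proof is self-contained, covers the whole theorem, and yields an exact
description of the attainable population laws.
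\end{abstract}

\noindent\emph{Keywords:} Partial identification; Principal stratification;
Propensity score; Sensitivity analysis; Sequential treatment

\section{Introduction}\label{sec:intro}

People who look alike after a first treatment may differ in how they would
have responded to the alternative. One patient improves because of a drug,
for example, and another would have improved without it. If this difference
influences the next treatment and the final outcome, it confounds their
relation. Latent sequential ignorability \citep{ricciardi2020} allows such
confounding, provided that it acts through the principal stratum formed by
the two potential responses \citep{frangakis2002}.

For two treatment periods and a binary response, \citet{ohnishi2026} derives
sharp bounds in this model. Each recorded history contains two latent types of
specified prevalence, and their treatment probabilities have one free
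parameter that ranges over an interval. The main result of that paper, its
Theorem~2, states that the two endpoints of the interval already generate all
compatible population outcome laws. This remains true under restrictions that
survive a common shrinkage of the mean differences between types. The proof
proposes new outcome laws for the types, verifies by Bayes' rule that they
still mix to the observed laws, checks the population mixtures, and then
builds a full model using the paper's Theorem~1.

We show that the outcome laws of the types need not be handled at all.
Section~\ref{sec:criterion} fixes the joint law of the later treatment and its
potential outcomes and asks when a latent type can be attached to it. The
answer is a single condition: the propensity given the outcomes must lie
between the treatment probabilities of the two types. The type then has the
required prevalence automatically. Section~\ref{sec:reduction} deduces the
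theorem from the inclusion of one interval in another. Observed and population
laws are preserved because they are margins of a law that is never altered.
The main proof uses no result of \citet{ohnishi2026}. To make the account
complete, Section~\ref{sec:bounds} also states that paper's explicit bounds,
which are proved in the supplement.

The choice of endpoint and the resulting shrinkage factor are due to
\citet{ohnishi2026}, who also completes models by conditionally independent
draws. Our covariance identity is a form of the bias formula used there; see
also \citet{vanderweele2011}. Bounds on the propensity given potential
outcomes define the sensitivity model of \citet{tan2006} and the joint
$c$-dependence of \citet{masten2025}. \citet{frauen2023} relate such bounds to
bounds given an unrestricted confounder, and \citet{dorn2023} construct binary
confounders that attain extremal means. Here the confounder must be binary,
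have a prescribed prevalence and reproduce an arbitrary law. The device we
use, splitting a probability between two fixed values, is the classical
mean-preserving spread \citep{blackwell1953,rothschild1970}.

\section{Two treatment periods and latent response types}\label{sec:setup}

\subsection{Data and assumptions}

We work in the model of \citet{ohnishi2026}. The record is
$(\X,Z_1,S,Z_2,Y)$, where the covariates $\X$ lie in a standard Borel space and
the treatments $Z_1,Z_2$ and the intermediate response $S$ are binary. The
response profile is $U=(S(0),S(1))$. The vector $\Y$ collects the four
potential outcomes $Y(j,a)\in[y_-,y_+]$, whose population means are
$\psi(j,a)=\E\{Y(j,a)\}$.

Three inputs are fixed throughout. The first is the observed law, for which we
write $p_j^s(\X)=\Prob(S=s\mid\X,Z_1=j)$. The second is a measurable coupling
$e_u(\X)\ge0$, $u\in\{0,1\}^2$, with $\sum_{u:u_j=s}e_u=p_j^s$. The third is a
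margin $\epsilon>0$ such that the observed probabilities of both treatments
lie in $[\epsilon,1-\epsilon]$. A law of $(\X,U,\Y,Z_1,Z_2)$ is
\emph{compatible} if it satisfies the following assumptions.

\begin{assumption}[Consistency]\label{ass:cons}
With $S=S(Z_1)$ and $Y=Y(Z_1,Z_2)$, the record has the observed law.
\end{assumption}
\begin{assumption}[Latent sequential ignorability]\label{ass:lsi}
\textup{(a)} $Z_1\indep(U,\Y)\mid\X$;
\textup{(b)} $Z_2\indep\Y\mid\X,Z_1,U$.
\end{assumption}
\begin{assumption}[Coupling and positivity]\label{ass:pos}
$\Prob(U=u\mid\X)=e_u(\X)$ and
$\Prob(Z_2=1\mid\X,Z_1,U)\in[\epsilon,1-\epsilon]$.
\end{assumption}

By the chain rule for conditional independence, Assumption~\ref{ass:lsi} is
equivalent to
\begin{equation}\label{eq:lsi}
U\indep Z_1\mid\X,\qquad \Y\indep(Z_1,Z_2)\mid\X,U.
\end{equation}

\subsection{Cells, types and assignments}

Define the \emph{cell}, the latent \emph{type} and the outcome pair of the
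initial arm received by
\[
C=(\X,Z_1,S),\qquad V=S(1-Z_1),\qquad
W=(W_0,W_1)=\bigl(Y(Z_1,0),Y(Z_1,1)\bigr).
\]
Then $Y=W_{Z_2}$, and $(C,V)$ and $(\X,Z_1,U)$ determine each other.
Statements about cells are understood to hold for almost every $C$.

In the cell $(\X,j,s)$, let $u^{(v)}$ be the profile with $u_j=s$ and
$u_{1-j}=v$, and put $w=e_{u^{(1)}}(\X)/p_j^s(\X)$. When $C$ has its observed
law,
\begin{equation}\label{eq:w}
\Prob(V=1\mid C)=w
\quad\Longleftrightarrow\quad
\Prob(U=u\mid\X,Z_1)=e_u(\X)\ \text{ for all }u.
\end{equation}
A cell is \emph{mixed} if $0<w<1$ and \emph{pure} otherwise.

The observed probability $q=\Prob(Z_2=1\mid C)$ and the type probabilities
$h_v=\Prob(Z_2=1\mid C,V=v)$ satisfy
\begin{equation}\label{eq:q}
q=wh_1+(1-w)h_0.
\end{equation}
In a mixed cell, $h=h_1$ therefore determines $h_0$. Both belong to
$[\epsilon,1-\epsilon]$ exactly when $h$ lies in
\[
\calH=[h^-,h^+]=\left[
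\max\Bigl\{\epsilon,\frac{q-(1-\epsilon)(1-w)}{w}\Bigr\},\
\min\Bigl\{1-\epsilon,\frac{q-\epsilon(1-w)}{w}\Bigr\}\right],
\]
an interval containing $q$. In a pure cell we set $h_0=h_1=q$ and
$\calH=\{q\}$. An \emph{assignment} is a measurable choice of $h\in\calH$ in
every cell.

By Assumption~\ref{ass:lsi}(a), the law of $(V,W)$ in the cell $(\X,j,s)$ is
that of $(S(1-j),Y(j,0),Y(j,1))$ given $\X$ and $S(j)=s$. The
\emph{population cell law} $\overline G_a$ of $Y(j,a)$ is thus the law of $W_a$
given $C$. The latent means and, in mixed cells, their gaps are
\[
m_a(v)=\E(W_a\mid C,V=v),\qquad \delta_a=m_a(1)-m_a(0),\qquad
\delta=(\delta_0,\delta_1).
\]

\section{Compatible population laws}\label{sec:main}

\subsection{One criterion for attaching a latent type}\label{sec:criterion}

Let $I(h)$ be the closed interval with endpoints $h_0$ and $h_1$, in either
order. The next lemma shows that an assignment constrains the law of
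$(C,Z_2,W)$ only through this interval.

\begin{lemma}[Interval criterion]\label{lem:interval}
Let $h$ be an assignment, and let $P$ be a law of $(C,Z_2,W)$ under which
$(C,Z_2,W_{Z_2})$ has the observed law. Then $P$ extends to a compatible law
with assignment $h$ if and only if
\[
\kappa:=P(Z_2=1\mid C,W)\in I(h)\quad\text{almost surely}.
\]
The extension can be chosen with $\delta=0$ in the mixed cells where $h=q$.
\end{lemma}

\begin{proof}
In a compatible law, Assumption~\ref{ass:lsi}(b) gives
$\kappa=\E(h_V\mid C,W)\in I(h)$. Conversely, if $\kappa\in I(h)$, write
\begin{equation}\label{eq:split}
\kappa=\lambda h_1+(1-\lambda)h_0,\qquad\lambda=\lambda(C,W)\in[0,1],
\end{equation}
taking $\lambda=w$ where $h_0=h_1$. Since $\E(\kappa\mid C)=q$, comparison with
\eqref{eq:q} gives $\E(\lambda\mid C)=w$. Now draw in turn
\[
(C,W)\text{ from }P,\qquad V\sim\Ber(\lambda),\qquad Z_2\sim\Ber(h_V).
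\]
Then $(C,Z_2,W)$ has law $P$ by \eqref{eq:split}, the assignment is $h$, and
$\Prob(V=1\mid C)=w$. Where $h=q$ we have $\lambda=w$, so $V$ is independent of
$W$ given $C$ and $\delta=0$.

It remains to supply the outcomes of the other initial arm. Read $U$ off
$(C,V)$, and let $Q_j(\cdot\mid\X,U)$ be a regular conditional law of $W$ given
$\X$, $U$ and $Z_1=j$. Set $Y(Z_1,\cdot)=W$ and draw the pair $Y(1-Z_1,\cdot)$
afresh from $Q_{1-Z_1}(\cdot\mid\X,U)$. Because $Z_2\indep W\mid C,V$, the law
of $\Y$ given $(\X,U,Z_1,Z_2)$ is $Q_0\otimes Q_1$, whatever the two treatments
are. With \eqref{eq:w}, this gives \eqref{eq:lsi} and the prescribed coupling.
\end{proof}

\subsection{The endpoint reduction and its limits}\label{sec:reduction}

The following is Theorem~2 of \citet{ohnishi2026}, with the joint law of
$(C,Z_2,W)$ added to the quantities preserved.

\begin{theorem}[Endpoint reduction]\label{thm:main}
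In each mixed cell require $\delta\in\calR(C)$. Suppose that
$\calR(C)\subseteq\mathbb R^2$ does not depend on the assignment, has
measurable graph and closed sections, contains zero, and satisfies
$\alpha\calR(C)\subseteq\calR(C)$ for $0\le\alpha\le1$. For every compatible law
obeying this restriction there is another, also obeying it, that has the same
law of $(C,Z_2,W)$ and whose assignment is an endpoint of $\calH$ in every
mixed cell.

In particular, endpoint assignments attain exactly the same collections of
population cell laws $(\overline G_0,\overline G_1)$ as arbitrary assignments.
Sharp bounds for $\psi(j,a)$ and $\psi(j,1)-\psi(j,0)$ are obtained by
optimizing the outcome laws, subject to the restriction, at two assignments
per cell.
\end{theorem}

\begin{proof}
Let the given law have assignment $h$ and gaps $\delta$. Put $h^*=h^+$ where
$h\ge q$ and $h^*=h^-$ elsewhere. By \eqref{eq:q}, moving $h_1$ away from $q$
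moves $h_0$ away from $q$ on the other side, so
\[
I(h)\subseteq I(h^*).
\]
By Lemma~\ref{lem:interval}, the same law of $(C,Z_2,W)$ extends to a
compatible law with assignment $h^*$.

Let $\delta^*$ be its gaps. In a mixed cell of any compatible law,
Assumption~\ref{ass:lsi}(b) gives
\begin{equation}\label{eq:cov}
\Cov(Z_2,W_a\mid C)=\Cov\{h_V,m_a(V)\mid C\}
=w(1-w)(h_1-h_0)\delta_a=w(h-q)\delta_a.
\end{equation}
The left side is common to the two laws, so $(h^*-q)\delta^*=(h-q)\delta$.
Where $h^*\ne q$, this says $\delta^*=\alpha\delta$ with
$\alpha=(h-q)/(h^*-q)\in[0,1]$. Where $h^*=q$, the lemma provides $\delta^*=0$.
In both cases $\delta^*\in\calR(C)$.

Finally, endpoint assignments are themselves assignments, the law of $(C,W)$
determines every $\overline G_a$, and
$\psi(j,a)=\E\sum_sp_j^s(\X)\int y\,d\overline G_a(y\mid\X,j,s)$. The remaining
claims follow.
\end{proof}

The original argument starts from the laws $G_{av}$ of $W_a$ within the types
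and proposes $G^*_{av}=\alpha G_{av}+(1-\alpha)\overline G_a$. To justify this
proposal it needs the type shares in each treatment group, the mixture
representation of the observed laws, the behavior of the shares under
$h\mapsto h^*$, and two identities between measures
\citep[Lemma~S1 and equation~(8)]{ohnishi2026}. The single equation
\eqref{eq:split} takes the place of all four. The formula for $G^*_{av}$ becomes
a consequence: where $h^*\ne q$, applying \eqref{eq:cov} to indicator functions
of $W_a$ gives $G^*_{a1}-G^*_{a0}=\alpha(G_{a1}-G_{a0})$, while $\overline G_a$
is fixed.

\begin{example}[What the reduction changes]\label{ex:limits}
Take no covariates, $\epsilon=1/8$ and a fair initial treatment. Let $S(0)$ and
$S(1)$ be independent $\Ber(1/4)$ variables, let $Y(j,a)=S(1-j)$, and let
$(h_0,h_1)=(7/16,11/16)$. Every cell has $w=1/4$, $q=1/2$ and $W=(V,V)$, with
\[
I(h)=[7/16,11/16],\qquad I(h^+)=[3/8,7/8],\qquad I(h^-)=[1/8,5/8].
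\]
Only the upper endpoint can reproduce the law of $(C,Z_2,W)$. There
\eqref{eq:split} gives $\lambda=1/8$ at $W=(0,0)$ and $\lambda=5/8$ at
$W=(1,1)$, which average to $w$. The latent means move from $(0,1)$ to
$(1/8,5/8)$, and the population mean remains $1/4$.

The theorem would fail with $\Y$ in place of $W$. Indeed, a compatible law with
the same law of $(C,Z_2,\Y)$ has $S(j)=Y(1-j,0)$ on $\{Z_1=j\}$, and hence
almost surely by Assumption~\ref{ass:lsi}(a). Thus $V=W_0$, which forces the
interior value $h=11/16$.
\end{example}

\subsection{Attainable laws and explicit bounds}\label{sec:bounds}

The proof also describes the population model with no reference to a latent
variable. Call a cell \emph{free} if it is mixed and $\epsilon<q<1-\epsilon$.
By \eqref{eq:q}, $h^-<q<h^+$ in free cells and $\calH=\{q\}$ in all others.

\begin{corollary}[Attainable population laws]\label{cor:exact}
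A law $P$ as in Lemma~\ref{lem:interval} extends to a compatible law obeying
the restriction of Theorem~\ref{thm:main} if and only if $\kappa=q$ outside the
free cells and, in each free cell, some $b\in\{h^-,h^+\}$ satisfies
\[
P\{\kappa\in I(b)\mid C\}=1,\qquad
\frac{\Cov(Z_2,W\mid C)}{w(b-q)}\in\calR(C).
\]
\end{corollary}

The proof is in Section~\ref{supp:cor}. Without a restriction on the gaps, the
population model in a cell is therefore the union of two joint $c$-dependence
models \citep[Assumption~3]{masten2025}, with propensity ranges $I(h^-)$ and
$I(h^+)$.

Principal effects depend on the latent means, which the reduction changes.
Their bounds come from Theorem~1 of \citet{ohnishi2026}, restated below. In a
mixed cell, let $F_a$ be the law of $Y$ given $C$ and $Z_2=a$, with mean $\mu_a$
and quantile function $F_a^{-1}$. Put $t_1=wh/q$ and $t_0=w(1-h)/(1-q)$, which
lie in $(0,1)$ for $h\in\calH$, and
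\[
d_a^-=\frac{\int_0^{t_a}F_a^{-1}(r)\,dr-t_a\mu_a}{t_a(1-t_a)},\qquad
d_a^+=\frac{\int_{1-t_a}^1F_a^{-1}(r)\,dr-t_a\mu_a}{t_a(1-t_a)}.
\]
For bounded measurable $c_{j,a,u}(\X)$, and with $w_1=w$ and $w_0=1-w$, define
\[
T_c=\E\sum_{j,a}c_{j,a,U}(\X)Y(j,a),\qquad
k(h,d)=\sum_{a,v}w_v\,c_{j,a,u^{(v)}}\{\mu_a+(v-t_a)d_a\}.
\]
Let $K^-_{j,s}(\X)$ and $K^+_{j,s}(\X)$ be the minimum and maximum of $k(h,d)$
over $h\in\calH$ and $d_a\in\{d_a^-,d_a^+\}$. In a pure cell both equal
$k(q,0)$.

\begin{proposition}[Latent means and linear targets]\label{prop:bounds}
With no restriction on the gaps, the latent means of compatible laws are
exactly those of the form
\begin{equation}\label{eq:means}
m_a(v)=\mu_a+(v-t_a)\delta_a
\end{equation}
in mixed cells, for an assignment $h$ and measurable
$\delta_a\in[d_a^-,d_a^+]$, with the single mean $\mu_a$ in pure cells. The set
of values that $T_c$ takes over compatible laws is
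$\bigl[\E\sum_{j,s}p_j^sK^-_{j,s},\ \E\sum_{j,s}p_j^sK^+_{j,s}\bigr]$.
\end{proposition}

Section~\ref{supp:bounds} gives the proof. Theorem~\ref{thm:main} does not
depend on it.

\section{Discussion}

The argument uses the binary response at one point. A distribution on two
given values is determined by its mean, so matching $q$ also matches $w$. With
three or more types in a cell, the prevalences impose further conditions and
an interval no longer suffices. \citet{ohnishi2026} asks about restrictions
that link different cells. By \eqref{eq:cov}, any reduction that keeps the law
of $(C,Z_2,W)$ must rescale the gaps of a free cell by $(h-q)/(h^*-q)$. Linking
restrictions that do not tolerate such cellwise factors would need a
construction that changes this law, and we leave them open.

\clearpage
\begin{center}{\Large\bfseries Supplementary material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
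\renewcommand{\theHsection}{supp.\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{supp.\arabic{equation}}

\section{Proofs of the supporting results}

\subsection{Proof of Corollary~\ref{cor:exact}}\label{supp:cor}

\begin{proof}
If an extension exists, Theorem~\ref{thm:main} gives one with an endpoint
assignment, and Lemma~\ref{lem:interval} and \eqref{eq:cov} give the stated
conditions. Conversely, take $h=h^+$ in the free cells where $h^+$ satisfies
them, and $h=h^-$ in all other cells. This choice is measurable because
$\calR$ has measurable graph. Lemma~\ref{lem:interval} supplies an extension.
Its gaps lie in $\calR(C)$ in free cells by \eqref{eq:cov}, and they vanish in
the other mixed cells.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bounds}}\label{supp:bounds}

As in \citet{ohnishi2026}, the proof rests on trimming
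\citep{horowitz1995,lee2009}. We attach the type directly to the observed
record and choose the optimizers explicitly. Intermediate values come from the
scaling argument that the same paper applies to effect restrictions.

\begin{proof}
\emph{Necessity.} In a mixed cell of a compatible law, let $\E_a$ denote
expectation given $C$ and $Z_2=a$. Bayes' rule gives $\E_aV=t_a$, and
Assumption~\ref{ass:lsi}(b) gives $m_a(v)=\E_a(Y\mid V=v)$. Hence
$\mu_a=t_am_a(1)+(1-t_a)m_a(0)$, which is \eqref{eq:means}, and
\begin{equation}\label{eq:slope}
\E_a(VY)=t_a\mu_a+t_a(1-t_a)\delta_a.
\end{equation}
For every real $b$,
\[
bV-(b-Y)_+\le VY\le bV+(Y-b)_+.
\]
Take expectations with $b=F_a^{-1}(t_a)$ on the left and $b=F_a^{-1}(1-t_a)$ on
the right. The outer terms become $\int_0^{t_a}F_a^{-1}$ and
$\int_{1-t_a}^1F_a^{-1}$, so $\delta_a\in[d_a^-,d_a^+]$. In a pure cell,
Assumption~\ref{ass:lsi}(b) makes the single mean equal to $\mu_a$.

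\emph{Sufficiency.} Given $h$ and $\delta$, write
$\delta_a=(1-r_a)d_a^-+r_ad_a^+$ with $r_a\in[0,1]$, taking $r_a=0$ if
$d_a^-=d_a^+$. Draw $(C,Z_2)$ from the observed law and an independent uniform
variable $R$, and put $Y=F_{Z_2}^{-1}(R)$. This is measurable because
$F_a^{-1}(r)\le y$ exactly when $r\le F_a(y)$. In a pure cell put $V=w$. In a
mixed cell with $Z_2=a$, use an independent toss to put
$V=\mathbf 1\{R>1-t_a\}$ with probability $r_a$ and
$V=\mathbf 1\{R\le t_a\}$ otherwise. Then $\E_aV=t_a$ and \eqref{eq:slope}
holds, so $\E_a(Y\mid V=v)$ equals the right side of \eqref{eq:means}.
Moreover,
\[
\Prob(V=1\mid C)=qt_1+(1-q)t_0=w,\qquad
\Prob(Z_2=1\mid C,V=1)=qt_1/w=h.
\]
Read $U$ off $(C,V)$ and set $Y(Z_1,Z_2)=Y$. Draw each of the other three
outcomes $Y(j,a)$ independently from the law of $Y$ given
$(\X,U,Z_1=j,Z_2=a)$. Given $(\X,U,Z_1,Z_2)$, the vector $\Y$ has a product law
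that does not depend on the treatments. By \eqref{eq:lsi} and \eqref{eq:w} the
resulting law is compatible, and it has the required means.

\emph{Linear targets.} We have shown that the values of $T_c$ are exactly the
numbers $\E\sum_{j,s}p_j^s\,k(h,\delta)$ for measurable feasible $(h,\delta)$.
The integrand is bounded because the coefficients and latent means are. It is
affine in $\delta$, and so lies between $K^-_{j,s}$ and $K^+_{j,s}$.

In a mixed cell write $h=(1-z)h^-+zh^+$, and let $g(C,z)$ be the largest of the
four values of $k(h,d)$ with $d_a\in\{d_a^-,d_a^+\}$. This function is
measurable in $C$ and continuous in $z\in[0,1]$. Its least maximizer is at most
$b\in[0,1]$ exactly when $\sup_{[0,b]}g=\sup_{[0,1]}g$. Both suprema can be
taken over countable sets, so the least maximizer is measurable. Together with
the first maximizing corner in a fixed order, it attains the upper bound. The
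lower bound is attained in the same way.

Since $d_a^-\le0\le d_a^+$, either optimizer remains feasible when its gaps are
multiplied by $\beta\in[0,1]$. The target is affine in $\beta$, and its value at
$\beta=0$ does not depend on $h$. The two segments so obtained share this value
and cover the whole interval.
\end{proof}

\end{document}
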